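\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\title{A Short Regret Proof for Portfolio Allocation\\ in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\xstar}{\mathbf{x}^{\star}}
\newcommand{\ucb}{\mathrm{UCB}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\maketitle

\begin{abstract}
GP-Hedge is a Bayesian optimization method that uses exponential weights to choose among several \emph{acquisition functions}. Brochu, Hoffman and de Freitas bounded its cumulative regret by combining a high-probability theorem for Hedge, two-sided confidence intervals and an information gain estimate. However, most of this machinery can be avoided. We compare the portfolio's gains directly with the noisy observations, and a single supermartingale then takes the place of the Hedge theorem, the lower confidence bound and the entire information gain argument. The proof takes about a page and gives a stronger bound, with no information gain term and no assumption that the rewards are bounded.
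\end{abstract}

\section{Introduction}

\emph{Bayesian optimization} searches for the maximum of a costly function by maintaining a posterior distribution over it and letting an \emph{acquisition function} pick each new sample. Since the best acquisition function is rarely known beforehand, Brochu, Hoffman and de Freitas \cite{Brochu:2010} proposed GP-Hedge, which keeps a portfolio of them and learns which to follow. Their main theorem bounds the cumulative regret of any portfolio containing the GP-UCB rule of Srinivas et al.\ \cite{Srinivas:2010}. Later work has developed other portfolio rules \cite{Shahriari:2014,Vasconcelos:2019} and restated the bound \cite{Nandy:2020}, but we know of no other proof of it.

The original proof, however, rests on five lemmas, four of which are quoted from the literature on online learning \cite{Cesa-Bianchi:2006} and Gaussian process bandits \cite{Srinivas:2010}. Much of the effort goes into showing that the posterior mean is accurate at each sampled point. Only the \emph{signed sum} of these errors matters, and we show that it can be handled within the calculation that analyzes Hedge. Apart from the form of the posterior, our proof uses Markov's inequality, the bound $\cosh z\le e^{z^2/2}$, and the tail and moment generating function of a normal variable.

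Sections~\ref{sec:background} and~\ref{sec:hedging} fix the model and the algorithm. In Section~\ref{sec:convergence} we state the bound, deduce the original theorem from it and relate the argument to earlier work. Appendix~\ref{sec:proof} contains the complete proof, and Appendix~\ref{sec:variants} treats variants of the setting.

\section{Bayesian optimization}\label{sec:background}

We work in the setting of the proof in \cite{Brochu:2010}. The objective $f$ is defined on a finite set $A$ and has a maximizer $\xstar$; compact sets are covered in Appendix~\ref{sec:variants}. At iteration $t$ we choose $\x_t\in A$ and observe $y_t=f(\x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $f$. Performance is measured by the cumulative regret
\[
R_T=\sum_{t=1}^T\big(f(\xstar)-f(\x_t)\big).
\]

\subsection{Gaussian processes}

The objective is drawn from a zero-mean Gaussian process (GP) whose kernel satisfies $k(\x,\x)\le1$. Let $\F_t$ be the history of selections and observations up to the end of iteration $t$.\footnote{All randomization is independent of $f$ and the noise. If the acquisition functions are themselves randomized, their seeds are included in $\F_0$. The draws made by Hedge use fresh randomness at each iteration.} Given $\F_t$, the objective is again a GP \cite{Rasmussen:2006}, with
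\[
f(\x)\mid\F_t\sim\mathcal N\big(\mu_t(\x),\sigma_t^2(\x)\big),
\qquad \sigma_t^2(\x)\le 1.
\]
We will not need formulae for $\mu_t$ or $\sigma_t$. We will use two standard facts about $Z\sim\mathcal N(m,s^2)$: for $\lambda\in\mathbb R$ and $z\ge0$,
\begin{equation}\label{eq:gauss}
\E\, e^{\lambda Z}=e^{\lambda m+\lambda^2s^2/2},
\qquad
P(Z>m+zs)\le\tfrac12e^{-z^2/2}.
\end{equation}

\subsection{Acquisition functions}

For our purposes an acquisition function is any rule that nominates a point of $A$ on the basis of $\F_{t-1}$. Probability of improvement and expected improvement are examples. Only one rule needs to be specified.

\textbf{Upper confidence bound (GP-UCB):} Given parameters $\beta_t>0$, Srinivas et al.\ \cite{Srinivas:2010} nominate
\[
\x_t^\ucb\in\argmax_{\x\in A}\ \mu_{t-1}(\x)+\sqrt{\beta_t}\,\sigma_{t-1}(\x).
\]
The parameters are set using a sequence $\pi_t>0$ with $\sum_t\pi_t^{-1}=1$, which we fix from now on.

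\section{Portfolio strategies}\label{sec:hedging}

\emph{Hedge} \cite{Freund:1997} picks an action with probability exponential in its cumulative reward, or \emph{gain}. In GP-Hedge the actions are $N$ acquisition functions, and each is rewarded with the posterior mean at its nominee. Algorithm~\ref{alg:hedge} is the version to which the theorem of \cite{Brochu:2010} applies, in which this mean is taken before the new observation. Note that the nominees $\x_t^i$, the rewards $r_t^i$ and the probabilities $p_t(i)$ are all determined by $\F_{t-1}$.

\begin{algorithm}
\caption{GP-Hedge, as analyzed in \cite{Brochu:2010}}\label{alg:hedge}
\begin{algorithmic}[1]
\STATE Fix $\eta>0$ and start from gains $g_0^1=\dots=g_0^N=0$.
\FOR{$t=1,2,\dots$}
    \STATE Collect the nominees $\x_t^1,\dots,\x_t^N$.
    \STATE Draw an index $j_t$ from $p_t(j)=e^{\eta g_{t-1}^j}\big/\sum_{\ell=1}^Ne^{\eta g_{t-1}^\ell}$.
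    \STATE Put $\x_t=\x_t^{j_t}$ and observe $y_t=f(\x_t)+\epsilon_t$.
    \STATE For each $i$, put $r_t^i=\mu_{t-1}(\x_t^i)$ and $g_t^i=g_{t-1}^i+r_t^i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence behaviour}\label{sec:convergence}

Brochu et al.\ take $\eta=\sqrt{8\log N/T}$ and $\beta_t=2\log(2|A|\pi_t/\delta)$. Their Theorem~1 states that, if the portfolio contains GP-UCB, then with probability at least $1-\delta$
\begin{equation}\label{eq:original}
R_T\le\sqrt{TC_1\beta_T\gamma_T}
+\sum_{t=1}^T\beta_t\,\sigma_{t-1}(\x_t^\ucb)+\bigO(\sqrt T).
\end{equation}
Here $C_1=2/\log(1+\sigma^{-2})$, and $\gamma_T$ bounds the information gain at the sampled points. Their proof gives a sharper form, with $\sqrt{\beta_t}$ in place of $\beta_t$ in the sum. It also requires bounded rewards, for which they suggest truncating the noise. We keep the noise Gaussian, as the confidence bounds require, and prove the following.

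\begin{theorem}\label{theorem}
Fix $\delta\in(0,1)$, $\eta>0$ and $T\ge1$. Run GP-Hedge with $N$ acquisition functions, among them GP-UCB with $\beta_t\ge2\log(|A|\pi_t/\delta)$. Then with probability at least $1-\delta$,
\begin{align*}
R_T\le{}&\sum_{t=1}^T\sqrt{\beta_t}\,\sigma_{t-1}(\x_t^\ucb)\\
&+\frac{\log(6N/\delta)}{\eta}
+\frac{\eta T}{2}\,(w^2+1+\sigma^2)
+\sigma\sqrt{2T\log(3/\delta)},
\end{align*}
where $w^2=8\log(12|A|/\delta)$. One may instead take for $w$ the length of any fixed interval that contains all the rewards with probability at least $1-\delta/6$.
\end{theorem}

For $\eta=c/\sqrt T$ with any constant $c>0$, this reads
\begin{equation}\label{eq:new}
R_T\le\sum_{t=1}^T\sqrt{\beta_t}\,\sigma_{t-1}(\x_t^\ucb)+\bigO(\sqrt T),
\end{equation}
where the implied constant depends only on $c$, $N$, $\delta$, $\sigma$ and the reward range $w$. The parameters of \cite{Brochu:2010} are a special case.\footnote{Take $c=\sqrt{8\log N}$. When $N=1$ the algorithm does not depend on $\eta$, and we take $c=1$.} The first term of \eqref{eq:original} is nonnegative and their $\beta_t$ is at least $2\log2>1$, so \eqref{eq:new} implies both \eqref{eq:original} and its sharper form.

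The proof starts from the identity
\begin{equation}\label{eq:split}
R_T=\Big[Tf(\xstar)-g_T^\ucb\Big]
+\Big[g_T^\ucb-\sum_{t=1}^Ty_t\Big]
+\sum_{t=1}^T\epsilon_t ,
\end{equation}
where $g_T^\ucb$ is the gain of GP-UCB. The first bracket is bounded by the usual optimism argument of \cite{Srinivas:2010}, which is the one step we share with the original proof. The last sum is a single normal variable. For the second bracket we use the fact that, given the past, $y_t$ is a reward drawn according to Hedge's own weights plus a centred Gaussian error. As a result, Hedge's potential needs only a simple correction to become a supermartingale when it is measured against the observations.

The original proof instead compares $g_T^\ucb$ with $\sum_t\mu_{t-1}(\x_t)$. This calls for the regret theorem for randomized Hedge, whose proof combines a potential argument, Hoeffding's lemma and the Hoeffding--Azuma inequality \cite{Cesa-Bianchi:2006}. Passing from $\mu_{t-1}(\x_t)$ to $f(\x_t)$ then takes a lower confidence bound, the chain rule for information gain, a bound on the sum of posterior variances and the Cauchy--Schwarz inequality. Lemma~\ref{lemma:potential} below, with one Gaussian tail bound for the noise, replaces all of these steps.

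The ingredients have precedents. Chernov et al.\ \cite{Chernov:2010a} treat exponential potentials as supermartingales, and the step that produces a hyperbolic cosine is borrowed from the familiar symmetrization proof of Hoeffding-type bounds. The errors $y_t-\mu_{t-1}(\x_t)$ are the \emph{innovations} of filtering theory \cite{Kailath:1968}. Analyses of expected regret routinely use the fact that $f(\x_t)-\mu_{t-1}(\x_t)$ has mean zero \cite{Russo:2014,Takeno:2023}. Closest in spirit, Contal et al.\ \cite{Contal:2014} sought high-probability bounds by treating the centred regret as a martingale. As their erratum explains, this fails because the regret is not determined by the observations. The difficulty does not arise in \eqref{eq:split}, since everything in the second bracket is observed.

\section{Conclusions and future work}

The regret bound for GP-Hedge follows from optimism and one supermartingale, and its information gain term can be dropped. Like the original bound, Theorem~\ref{theorem} does not by itself show that $R_T/T\to0$, because it involves the posterior uncertainty at points that GP-UCB nominates but Hedge may decline to sample. It does show that this sum is the only term left to control.

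\newpage
\appendix
\section{Proof of Theorem~\ref{theorem}}\label{sec:proof}

Let $w_t=\max_{i,j}(r_t^i-r_t^j)$ be the spread of the rewards at iteration $t$, and let $v_t=w_t^2+1+\sigma^2$. Both are determined by $\F_{t-1}$. We measure each gain against the observations by setting
\[
X_t^i=g_t^i-\sum_{s=1}^t\Big(y_s+\frac{\eta v_s}{2}\Big),
\qquad
W_t=\sum_{i=1}^Ne^{\eta X_t^i}.
\]

\begin{lemma}\label{lemma:potential}
For every $t\ge1$ we have $\E[W_t\mid\F_{t-1}]\le W_{t-1}$. In particular $\E\,W_T\le W_0=N$.
\end{lemma}

\begin{proof}
The sum subtracted from $g_{t-1}^i$ does not depend on $i$, so $e^{\eta X_{t-1}^i}=p_t(i)W_{t-1}$ and
\[
W_t=W_{t-1}\,e^{-\eta^2v_t/2}\sum_ip_t(i)\,e^{\eta(r_t^i-y_t)}.
\]
Given $\F_{t-1}$, the draw $j_t$ is independent of $f$ and $\epsilon_t$. Given also $j_t=j$, the observation $y_t$ is therefore normal with mean $r_t^j$ and variance at most $1+\sigma^2$. By \eqref{eq:gauss},
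\begin{equation}\label{eq:step}
\E\big[e^{\eta(r_t^i-y_t)}\mid\F_{t-1},\,j_t=j\big]
\le e^{\eta(r_t^i-r_t^j)+\eta^2(1+\sigma^2)/2}.
\end{equation}
Averaging over $j$, and then pairing the term $(i,j)$ with the term $(j,i)$, we obtain
\begin{align*}
\E[W_t\mid\F_{t-1}]
&\le W_{t-1}\,e^{-\eta^2w_t^2/2}\sum_{i,j}p_t(i)p_t(j)\,e^{\eta(r_t^i-r_t^j)}\\
&=W_{t-1}\,e^{-\eta^2w_t^2/2}\sum_{i,j}p_t(i)p_t(j)\cosh\big(\eta(r_t^i-r_t^j)\big).
\end{align*}
Since $\cosh z\le e^{z^2/2}$, the last sum is at most $e^{\eta^2w_t^2/2}$.
\end{proof}

The next lemma serves only to remove the assumption of bounded rewards, and can be skipped by a reader who grants that assumption. Its proof is the classical argument for L\'evy's maximal inequality.

\begin{lemma}\label{lemma:range}
For every $b>0$,
\[
P\big(|r_t^i|>b\text{ for some }t,i\big)
\le2P\big(\max\nolimits_A|f|>b\big)
\le2|A|e^{-b^2/2}.
\]
\end{lemma}

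\begin{proof}
Let $B_{t,i}\in\F_{t-1}$ be the event that $(t,i)$ is the lexicographically first pair with $|r_t^i|>b$. Given $\F_{t-1}$, the law of $f(\x_t^i)$ is symmetric about $r_t^i$, so on $B_{t,i}$ we have $|f(\x_t^i)|>b$ with conditional probability at least $1/2$. Hence $P(B_{t,i})\le2P(B_{t,i}\cap\{\max_A|f|>b\})$. Summing over these disjoint events gives the first inequality. The second follows from \eqref{eq:gauss} and a union bound.
\end{proof}

It remains to bound the three parts of \eqref{eq:split} in turn.

\begin{proof}[Proof of Theorem~\ref{theorem}]
By \eqref{eq:gauss}, applied given $\F_{t-1}$, the inequality $f(\x)\le\mu_{t-1}(\x)+\sqrt{\beta_t}\,\sigma_{t-1}(\x)$ fails for a fixed pair $(\x,t)$ with probability at most $\delta/(2|A|\pi_t)$. Except with probability $\delta/2$ it therefore holds for all pairs, and in particular at $\xstar$ for every $t$. Its right side is largest at $\x_t^\ucb$, so summing over $t$ gives
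\begin{equation}\label{eq:one}
Tf(\xstar)-g_T^\ucb\le\sum_{t=1}^T\sqrt{\beta_t}\,\sigma_{t-1}(\x_t^\ucb).
\end{equation}

By Lemma~\ref{lemma:potential} and Markov's inequality, $e^{\eta X_T^\ucb}\le W_T\le6N/\delta$ except with probability $\delta/6$. Except with a further probability $\delta/6$ we have $w_t\le w$ for all $t\le T$, either by hypothesis or by Lemma~\ref{lemma:range} with $b=w/2=\sqrt{2\log(12|A|/\delta)}$. When both hold, taking logarithms gives
\begin{equation}\label{eq:two}
g_T^\ucb-\sum_{t=1}^Ty_t\le\frac{\log(6N/\delta)}{\eta}+\frac{\eta T}{2}\,(w^2+1+\sigma^2).
\end{equation}

Finally, the total noise has law $\mathcal N(0,T\sigma^2)$, so by \eqref{eq:gauss}, except with probability $\delta/6$,
\begin{equation}\label{eq:three}
\sum_{t=1}^T\epsilon_t\le\sigma\sqrt{2T\log(3/\delta)}.
\end{equation}
The failure probabilities add up to at most $\delta$, and the left sides of \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} add up to $R_T$.
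\end{proof}

\section{Variants of the setting}\label{sec:variants}

Nothing in this appendix is needed for Theorem~\ref{theorem}. Brochu et al.\ remark that their lemmas extend to an unknown horizon, to compact domains and to the Exp3 selection rule. We show how the present argument accommodates each of these, and then treat the rewards used in their experiments.

\medskip\noindent
\textbf{Unknown horizon:}
Suppose that iteration $t$ uses the rate $\eta_t=c/\sqrt t$. Replace $\eta v_s$ by $\eta_sv_s$ in the definition of $X_t^i$, and let $M_t(\lambda)=\frac1N\sum_i\E\,e^{\lambda X_t^i}$. Then
\[
M_t(\eta_t)\le M_{t-1}(\eta_t),
\qquad
M_t(\eta_{t+1})\le M_t(\eta_t)^{\eta_{t+1}/\eta_t}.
\]
The first inequality is the calculation of Lemma~\ref{lemma:potential} with $\eta=\eta_t$. The second is Jensen's inequality, a standard device for decreasing rates (see e.g.\ \cite{Chernov:2010b}). Since $M_0\equiv1$, induction gives $M_T(\eta_T)\le1$. The theorem follows as before, with $1/\eta$ replaced by $\sqrt T/c$ and $\eta T$ replaced by $\sum_{t\le T}\eta_t\le2c\sqrt T$.

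\medskip\noindent
\textbf{Compact domains:}
Let $A\subset\mathbb R^d$ be compact, let $k$ be continuous and let $f$ be almost surely Lipschitz. Following \cite{Srinivas:2010}, fix finite sets $A_t\subseteq A$ such that every point of $A$ lies within $h_t=\bigO(t^{-1/2})$ of $A_t$, and take $\beta_t\ge2\log(2|A_t|\pi_t/\delta)$. Choose $L$ so that $f$ is $L$-Lipschitz except with probability $\delta/4$. The union bound leading to \eqref{eq:one}, now over $\x\in A_t$, costs another $\delta/4$. Since $f(\xstar)\le\max_{A_t}f+Lh_t$, we obtain \eqref{eq:one} with an extra term $L\sum_{t\le T}h_t=\bigO(\sqrt T)$. Lemma~\ref{lemma:potential} and the first inequality of Lemma~\ref{lemma:range} do not use finiteness of $A$, so \eqref{eq:two} holds with $w=2b$ for any $b$ with $P(\max_A|f|>b)\le\delta/12$. This proves \eqref{eq:new}, with a constant that also depends on $L$ and the meshes.

\medskip\noindent
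\textbf{Other selection rules:}
Any rule for choosing $\x_t$ can be viewed as a portfolio with a single, possibly randomized, member. Lemma~\ref{lemma:potential} with $N=1$, $w_t=0$ and $\eta=T^{-1/2}$ shows that $\sum_{t\le T}(\mu_{t-1}(\x_t)-y_t)\le\bigO(\sqrt T)$ except with probability $\delta/6$. The proofs of \eqref{eq:one} and \eqref{eq:three} do not depend on how points are selected. Hence, with probability at least $1-\delta$,
\[
R_T\le\sum_{t=1}^T\sqrt{\beta_t}\,\sigma_{t-1}(\x_t^\ucb)
+\sum_{t=1}^T\big(\mu_{t-1}(\x_t^\ucb)-\mu_{t-1}(\x_t)\big)+\bigO(\sqrt T).
\]
The second sum is the regret of the selection rule against the GP-UCB arm, so any bound on it, for Exp3 or another method, carries over to $R_T$.

\medskip\noindent
\textbf{Updated rewards:}
Suppose that the gains accumulate $\tilde r_t^i=\mu_t(\x_t^i)$, a case not covered by the original theorem. Keep the definitions of $r_t^i$ and $w_t$, and take $\beta_t\ge2\log(2|A|\pi_t/\delta)$. We have $\tilde r_t^i-y_t=\E[f(\x_t^i)-y_t\mid\F_t]$. Given $\F_{t-1}$ and $j_t=j$, the variable $f(\x_t^i)-y_t$ is normal with mean $r_t^i-r_t^j$ and variance at most $4+\sigma^2$. By Jensen's inequality, \eqref{eq:step} therefore holds with $\tilde r_t^i$ on the left and $4+\sigma^2$ in place of $1+\sigma^2$. With the same change in $v_t$, Lemma~\ref{lemma:potential} and \eqref{eq:two} follow.

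Inequality \eqref{eq:one} now fails with probability at most $\delta/4$, and its right side acquires the sum of the terms $D_t=r_t^\ucb-\tilde r_t^\ucb$. Each $D_t$ equals $\E[r_t^\ucb-f(\x_t^\ucb)\mid\F_t]$, so Jensen's inequality gives $\E[e^{\lambda D_t}\mid\F_{t-1}]\le e^{\lambda^2/2}$. Iterating, $\E\exp(\lambda\sum_{t\le T}D_t)\le e^{\lambda^2T/2}$. By Markov's inequality with $\lambda=\sqrt{2\log(4/\delta)/T}$, the sum is at most $\sqrt{2T\log(4/\delta)}$ except with probability $\delta/4$. Thus \eqref{eq:new} holds for these rewards as well.

\end{document}
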